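# A Polynomial Time Approximation Scheme For Minimum Cost Buffering And Layer Assignment Without Timing Violation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Buffer insertion and layer assignment are the main tools for making a long net meet timing, and both consume scarce resources. When the buffers are frozen, the cheapest layer assignment that meets all deadlines has a fully polynomial time approximation scheme, due to Hu, Li and Alpert. When the buffers may change, we know of no earlier polynomial time algorithm that meets the deadlines exactly and approximates the cost within any constant factor.

This paper determines the approximability of the joint problem for a given routing tree, under Elmore delay, with one layer per buffer stage. For any $0<\epsilon\le 1$, a deterministic algorithm meets every deadline at a cost of at most $1+\epsilon$ times the optimum. It runs in $(n/\epsilon)^{O(1/\epsilon)}N^{O(1)}$ time, where $n$ is the tree size and $N$ is the binary input length. Even for minimizing the number of buffers of a single type, there is no fully polynomial scheme unless P = NP, and $1/\epsilon$ cannot be removed from the exponent unless FPT = W[1].

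**Categories and Subject Descriptors:** B.7.2 [Integrated Circuits]: Design Aids; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Buffer Insertion, Layer Assignment, Approximation Scheme, Elmore Delay, Dynamic Programming

## 1. INTRODUCTION

A net that misses its deadline can be repaired by inserting buffers or by moving wires to thicker metal. The two decisions interact, since a stage on thick metal can be longer and a buffer can shield a critical path from a slow branch. Interconnect synthesis therefore seeks the cheapest combination of both that closes timing [3].

Hu, Li and Alpert [1, 2] study this question with every buffer fixed. They prove it NP-complete and give a fully polynomial time approximation scheme (FPTAS), which in [1] runs in $O(mn^2/\epsilon)$ time for $m$ layers. Only the cost is approximated, and timing is met exactly. This is possible because a fixed buffer presents a fixed load, so one partial solution per rounded cost suffices. The same principle handles buffering of two-pin nets, which is a restricted shortest path problem [8].

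On a tree with free buffers, a partial solution has a cost, a required arrival time and a load. Without costs, van Ginneken's algorithm [4] is polynomial. With costs, the algorithm of Lillis, Cheng and Lin [5] is pseudo-polynomial, and the problem is NP-complete [6]. Hu, Li and Alpert [7] also gave a fully polynomial scheme for buffering. As we recall its guarantee, it rounds timing as well as cost and may exceed the delay target by a factor of $1+\epsilon$. Theorem 2 below shows that a fully polynomial scheme needs some such relaxation unless P = NP.

A timing relaxation cannot in general be undone by tightening the target, because the tighter instance may be infeasible or far more expensive. The difficulty is to keep two quantities exact while approximating the third. This paper obtains the following results for a given tree, under Elmore delay, with one layer per stage.

- Joint buffer insertion, buffer sizing and layer assignment has a polynomial time approximation scheme (PTAS) with no timing violation (Theorem 1). The library, parasitics, costs and deadlines are arbitrary nonnegative numbers.
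- The scheme rests on a new pruning principle. Every family of solutions of a subtree is dominated, in both load and required time, by polynomially many solutions, each spliced from two members of the family.
- Minimizing the number of buffers of one type is NP-hard. It has no FPTAS unless P = NP, and no scheme running in $f(\epsilon)N^{O(1)}$ time unless FPT = W[1] (Theorem 2).

Several ingredients come from earlier work. Cost scaling is as in [1, 8], and cutting a tree into pieces with at most two boundary points is familiar from top trees [11]. Giving up a little of the objective to create slack for rounding appears, with a linear programming proof, in the vector knapsack scheme of Bringmann, Kulik and Węgrzycki [10]. The hardness proof adapts reductions for two-dimensional knapsack [12, 13].

The contribution is theoretical. The constants in the exponent are large, and no practical speed is claimed.

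## 2. PRELIMINARIES

A rooted routing tree $T$ with $n\ge2$ nodes is given, and each node has at most two children. The leaves are sinks, each with an input capacitance and a required arrival time (RAT). The wire entering node $v$ is $e_v$. It has a resistance, a capacitance and a cost on each of $m$ layers. The root has a dummy wire whose parameters are zero.

Each non-leaf node has a list of permitted *gates*, and it may or may not be permitted to stay *empty*. The root must hold a gate, the driver. A gate $g$ has an input capacitance, a driving resistance $r_g$, an intrinsic delay $b_g$, a cost and a layer. The wires from $g$ down to the next gates and sinks form its *stage*. As in [1, 3, 9], they all lie on one layer, that of $g$.

A buffer that may drive any layer is listed $m$ times. Forcing all buffer positions and types gives the problem of [1], and $m=1$ gives classical buffering.

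Under Elmore delay, a wire with resistance $r$ and capacitance $c$ has delay $r(c/2+C)$, and a gate has delay $b_g+r_gC$. Here $C$ is the downstream capacitance within the stage, including the inputs at which the stage ends. In a solution $x$, the cost $w_x(v)$ of a node is the cost of $e_v$ on its layer plus the cost of any gate at $v$. All data are nonnegative integers written in binary, and $N$ is the input length.

**Timing Constrained Minimum Cost Buffering and Layer Assignment:** Make a permitted choice at every node so that a signal entering at time $0$ reaches each sink by its RAT and the total cost is minimized.

We may assume that all delays are integers and all wire resistances are positive. For the first property, double all capacitances, intrinsic delays and RATs. For the second, let $U$ exceed $n$ times the sum of all capacitances. Multiply all resistances, intrinsic delays and RATs by $U$, add $1$ to each wire resistance, and add $U-1$ to each RAT. The added delay on any path is below $U$, so feasibility is unchanged. Let $q_{\max}$ be the largest resulting RAT.

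Let $T_u$ be the set of nodes in the subtree at $u$. A *piece* is either a subtree $T_u$ or a *strand* $T_u\setminus T_v$, where $v$ is a proper descendant of $u$. In a strand, the path from $u$ to the parent of $v$ is the *spine*, and $T_v$ is the *hole*. The other subtrees hanging from the spine are the *side subtrees*.

A solution of a piece specifies the layer of $e_u$, called the *entry layer*, and a permitted choice at each node. **A solution of a strand must leave its spine empty.** A node is *visible* if all its proper ancestors in the piece are empty. Wires entering visible nodes lie on the entry layer.

For a solution $x$ of $T_u$, let $C(x)$ be the load at the top of $e_u$. Let $Q(x)$ be the latest arrival time there for which all sinks are on time.

- A subtree solution *fits the interface* $(a,C)$ if $Q(x)\ge a$ and $C(x)\le C$.
- A strand solution *fits the interface* $(a,C,a',C')$ if, when the signal enters at time $a$ and the hole has load $C'\ge0$, its sinks are on time, its top load is at most $C$, and the signal reaches the hole by time $a'$.

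The following substitution rule is used throughout.

**(S)** Take a solution whose sinks are on time. Replace its restrictions to disjoint pieces by solutions that have the same entry layers and fit the actual interfaces of those pieces. Then all sinks remain on time, and no load or arrival time at a piece boundary or outside the pieces increases.

To verify (S), compare loads bottom-up and then arrival times top-down. Every delay is nondecreasing in the loads.

## 3. THE ALGORITHMIC FLOW

Costs are first scaled to small integers. A dynamic program then builds a list of solutions for every piece by combining a constant number of smaller lists and pruning the result. Every stored solution keeps its exact loads and delays. Three facts make this work.

1. A list can be pruned to polynomial size, without losing any interface, if its members may be spliced together (Section 4).
2. Splicing is cheap between solutions whose costs are distributed similarly over the tree, and few such distributions are needed (Section 5).
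3. An optimal solution can be decomposed so that all pruning losses add up to an $\epsilon$ fraction of its cost (Section 7).

The dynamic program in Section 6 tries all decompositions, so it does not need to know the one used in the analysis.

## 4. PRUNING BY EXCHANGES

### 4.1 Motivation

Suppose that copying part of another solution into $x$ lowers its load by $\sigma$ without harming timing. The load of $x$ can then be rounded *down* by up to $\sigma$, because an actual solution is at least as good as the rounded value. If no copy helps much, then the local loads must be almost monotone in the arrival time, and almost monotone quantities take few well separated values. In both cases few rounded values occur.

Throughout this section, $\mathcal F$ is a family of solutions of one piece with a common entry layer. A solution $z$ is a *$p$-splice* of $\mathcal F$ if one can delete at most $p$ wires, each entering a visible node of $z$, so that the following holds. On each resulting component, $z$ agrees with a member of $\mathcal F$ in which the top of that component is visible.

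### 4.2 The Counting Argument

Suppose each member $x$ of a finite family has a real parameter $t(x)$, an integer value $\phi(x)\in[0,\Phi]$ and an integer *gain* $\sigma(x)\in[0,\Phi]$. There are at most $n$ coordinates $v$. Each has a function $f_v$, defined on some of the members, and a finite set $Z_v$ of numbers. Put $Z=\sum_v|Z_v|$ and assume two properties.

**(P1)** For any $x,y$, the difference $\phi(y)-\phi(x)$ is the sum of $f_v(y)-f_v(x)$ over some set of coordinates. For each coordinate in that set, at least one of the two values lies in $Z_v$.

**(P2)** If $t(x)\le t(y)$ and $\sigma(x),\sigma(y)\le s$, then $f_v(x)\le f_v(y)+ns$ whenever both values are defined.

Consider members $x_1,\dots,x_p$ of gain at most $s$ with $\phi(x_{i+1})>\phi(x_i)+n^2s$. By (P1) and (P2), their parameters strictly increase. By (P1), step $i$ has a coordinate $v$ with
$$f_v(x_{i+1})>f_v(x_i)+ns,$$
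where one of these two values, say $\zeta$, lies in $Z_v$. Tag the step with $v$, with $\zeta$, and with whether $\zeta$ is the lower or the upper value.

If steps $i<j$ had the same tag, then in either case $f_v(x_{i+1})>f_v(x_j)+ns$. This contradicts (P2), since $t(x_{i+1})\le t(x_j)$. Hence $p\le2Z+1$. By a greedy cover, the values of all members of gain at most $s$ lie in $2Z+1$ intervals of length $n^2s$.

Now give each member a label. If $\sigma(x)=0$, its label is $\phi(x)$. If $2^j\le\sigma(x)<2^{j+1}$, its label is $\phi(x)$ rounded down to a multiple of $2^j$. Taking $s=0$ or $s=2^{j+1}$ shows that each of these groups has at most $(2Z+1)(2n^2+1)$ labels. This proves Lemma 1.

**Lemma 1:** Under (P1) and (P2), every member $x$ receives a label in $[\phi(x)-\sigma(x),\phi(x)]$, and only $O(n^2(Z+1)\log(\Phi+2))$ distinct labels occur.

### 4.3 Subtrees

Let the piece be $T_u$. An *exchange* on $x$ chooses $y\in\mathcal F$ and a node $v$ visible in both, and copies $y$ on $T_v$. Among all results with $Q\ge Q(x)$, including $x$ itself, let $z(x)$ have the least load. Set
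$$t(x)=Q(x),\qquad \phi(x)=C(x),\qquad \sigma(x)=C(x)-C(z(x)).$$
For $v$ visible in $x$, let $f_v(x)$ be the load at the top of $e_v$. Let $a_v(x)$ be the arrival time there when the signal enters at time $Q(x)$.

For (P1), descend from $u$ through the nodes that are empty in both solutions. The load difference is the sum of the differences at the first nodes where either solution has a gate. At such a node $v$, one of the loads equals the capacitance of $e_v$ plus a gate input capacitance. These numbers form $Z_v$, so $Z\le N$.

For (P2), write $\Delta_v=f_v(x)-f_v(y)$ for nodes visible in both solutions. If $a_v(x)\le a_v(y)$ and $\Delta_v>0$, then (S) permits copying $y$ on $T_v$, and this lowers $C(x)$ by $\Delta_v$. Together with the symmetric statement, when both gains are at most $s$,
$$a_v(x)\le a_v(y)\ \Rightarrow\ \Delta_v\le s,\qquad a_v(x)\ge a_v(y)\ \Rightarrow\ \Delta_v\ge-s. \tag{1}$$

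Let $t(x)\le t(y)$. It remains to treat a node $v$ with $a_v(x)>a_v(y)$. Let $p$ be its lowest ancestor with $a_p(x)\le a_p(y)$, which exists because $u$ qualifies. Then
$$\Delta_p=\Delta_v+\sum_{v'}\Delta_{v'},$$
where $v'$ ranges over the siblings of the nodes below $p$ on the path from $p$ to $v$. Siblings have equal arrival times, so (1) gives $\Delta_{v'}\ge-s$ and $\Delta_p\le s$. Thus $\Delta_v\le ns$, which is (P2).

Apply Lemma 1. For each label, take a member $x$ with the largest $Q(x)$ and keep $z(x)$. Its load is at most the label, so it dominates every member with that label. This proves Lemma 2.

**Lemma 2:** For a subtree, one can compute $N^{O(1)}$ 1-splices of $\mathcal F$ such that every interface fitted by a member of $\mathcal F$ is fitted by one of them. The time is polynomial in $N$ and $|\mathcal F|$.

### 4.4 Strands

Let the spine be $v_1,\dots,v_k$. Suppose each side subtree has a *menu* of at most $M$ solutions, and members of $\mathcal F$ use only menu entries. Let $\ell_j$ and $q_j$ be the load and required time of the entry at $v_j$. A spine node without a side subtree has a dummy entry with $\ell_j=0$ and $q_j=q_{\max}$.

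#### 4.4.1 Prescribing Both End Times

Let $r_j>0$ and $c_j$ be the resistance and capacitance of the $j$-th spine wire, and put $\rho_j=r_1+\dots+r_j$. Let $d_0$ be the entry time and $d_j$ the arrival time at node $v_j$. With hole load $\Gamma$,
$$d_i=d_0+\rho_i\Gamma+\sum_j\rho_{\min(i,j)}\ell_j+\text{const}.$$
Here and below, "const" depends only on the spine wires and the index $i$. Define
$$\phi_0=\sum_j(\rho_k-\rho_j)\ell_j,\qquad \phi_1=\sum_j\rho_j\ell_j.$$

Prescribe the *end times* $d_0=\alpha$ and $d_k=\beta$, and solve for $\Gamma$, formally allowing negative values. With $C$ denoting the top load,
$$\rho_k\Gamma=\beta-\alpha-\phi_1+\text{const},\qquad \rho_kC=\beta-\alpha+\phi_0+\text{const}, \tag{2}$$
$$d_i=\Big(1-\frac{\rho_i}{\rho_k}\Big)\alpha+\frac{\rho_i}{\rho_k}\beta+\sum_j\frac{\rho_{\min(i,j)}(\rho_k-\rho_{\max(i,j)})}{\rho_k}\,\ell_j+\text{const}. \tag{3}$$
Subtracting the Elmore equations of consecutive wires gives, for $0<j<k$,
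$$\frac{d_j-d_{j-1}}{r_j}+\frac{d_j-d_{j+1}}{r_{j+1}}=\ell_j+\frac{c_j+c_{j+1}}2. \tag{4}$$

A solution is *valid* at $(\alpha,\beta)$ if $d_j\le q_j$ for all $j\ge1$. By (3), validity persists when either end time is lowered. We say that $z$ *improves* $x$ at $(\alpha,\beta)$ if $z$ is valid there, $\phi_0(z)\le\phi_0(x)$ and $\phi_1(z)\le\phi_1(x)$.

If $z$ improves $x$ at the actual end times of $x$, then $z$ fits the actual interface of $x$. Indeed, by (2), $z$ achieves those end times with at least as large a hole load and no larger a top load. Reducing the hole load to its actual value only helps.

#### 4.4.2 One Pinned End

Suppose each member comes with end times at which it is valid. Suppose also that one of the two end times is common to all members, and call the other one $t(x)$. The times $d_j(x)$ are evaluated at the end times of $x$.

An *exchange* now copies from another member the entries on consecutive spine nodes. Fix $\phi\in\{\phi_0,\phi_1\}$ and let $f_j$ be its $j$-th summand. Among the exchange results that improve $x$ at its end times, including $x$, let $z(x)$ minimize $\phi$. Put $\sigma(x)=\phi(x)-\phi(z(x))$. The menus give (P1) with $Z\le nM$.

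If $d_j(x)\le d_j(y)$ and $\ell_j(y)<\ell_j(x)$, then (3) shows that copying entry $j$ improves $x$. Hence, for any two members,
$$d_j(x)\le d_j(y)\ \Rightarrow\ f_j(x)-f_j(y)\le\sigma(x). \tag{5}$$

To prove (P2), let $t(x)\le t(y)$ and let both gains be at most $s$. By (5), it suffices to treat a maximal interval $I$ of indices on which $d_j(x)>d_j(y)$. This interval contains neither $0$ nor $k$. Let $z$ be $x$ with the entries of $y$ on $I$, evaluated at the end times of $x$. Let $\hat d$ equal $d(y)$ on $I$ and $d(x)$ elsewhere.

At an index in $I$, $\hat d$ equals $d(y)$, and it is at most $d(y)$ at both neighboring indices. At an interior index outside $I$, the same holds with $x$ in place of $y$. The left side of (4) is therefore at least as large for $\hat d$ as for $d(z)$. So $\hat d-d(z)$ is concave as a function of $\rho_j$ and vanishes at both ends. It follows that
$$d(z)\le\hat d\le d(x).$$

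The first inequality makes $z$ valid. Using $d(z)\le d(x)$ in (3) with $i=1$ gives $\phi_0(z)\le\phi_0(x)$. Using it with $i=k-1$ gives $\phi_1(z)\le\phi_1(x)$, because $\ell_k$ is unchanged. Thus $z$ improves $x$, and
$$\sum_{j\in I}\big(f_j(x)-f_j(y)\big)\le s.$$
Each term is at least $-s$, by (5) with $x$ and $y$ interchanged. Each term is therefore at most $ns$, which proves (P2).

Apply Lemma 1 with $\phi_0$, and replace each $x$ by $z(x)$, retaining its end times. Then do the same to the new family with $\phi_1$. Each original member now has a pair of labels. These are at most its original $\phi_0,\phi_1$, and at least those of its final replacement.

For each pair of labels, keep the replacement with the largest $t$. It improves every original member with that pair, at that member's end times. At most $(NM)^{O(1)}$ solutions are kept. The first round produces 2-splices. The second combines two of them using two more cuts, so the kept solutions are 6-splices.

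#### 4.4.3 Finding A Pin

For every index $j$ and every required time $q$ in menu $j$, cut the strand below $v_j$. Form two families from the restrictions of the members of $\mathcal F$.

- In the upper part, pin $\beta=q$. Give each member the largest $\alpha\le q$ at which it is valid, and discard it if there is none.
- In the lower part, which is absent if $j=k$, pin $\alpha=q$. Give each member the largest $\beta$ at which it is valid.

Prune both families as in Section 4.4.2, and output all concatenations of a kept upper solution with a kept lower solution.

Suppose $x\in\mathcal F$ fits $(a,C,a',C')$ with $a'\le q_{\max}$. Then $d_j\le q_j$ for all $j$, including the dummy entries. Delay the input until $d_j=q_j$ for some $j$. For this pin, both restrictions of $x$ are valid at their actual end times, so these times are no later than the ones assigned above.

Some kept solutions therefore improve both restrictions at their actual end times. By Section 4.4.1 and (S), their concatenation fits the delayed interface of $x$. Undoing the delay moves all arrival times earlier by the same amount, so the concatenation fits $(a,C,a',C')$. This proves Lemma 3.

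**Lemma 3:** For a strand with menus of size at most $M$, one can compute $(NM)^{O(1)}$ 13-splices of $\mathcal F$, all using only menu entries, such that every interface with $a'\le q_{\max}$ fitted by a member of $\mathcal F$ is fitted by one of them. The time is polynomial in $N$, $M$ and $|\mathcal F|$.

## 5. COST PROFILE CONSTRUCTION

Section 4 ignores cost. To control it, splicing is allowed only among solutions that respect a common budget on the tree. Let $\delta\le1/2$ be the reciprocal of an integer, and set
$$\Lambda=3000,\qquad A=2\Lambda,\qquad \tau_i=\Lambda^i,\qquad H=\lceil\log_2n\rceil+1.$$
Let $h$ be the least integer with $\Lambda^h>10n/\delta$, and put
$$K=2\Lambda^2(h+2H)/\delta,\qquad \overline W=10\Lambda n/\delta.$$

### 5.1 Bounded Solutions

A solution $x$ divides its piece into *blocks*. A visible empty node is a block by itself, and a visible gate or sink $v$ gives the block $T_v$. For a node set $S$, let $\partial S$ be the set of wires with exactly one end in $S$. The upper end of the dummy wire is never in $S$, so $|\partial S|\ge1$ whenever $S$ is nonempty.

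Given nonnegative node weights $\nu$, call $x$ *$(\nu,\eta)$-bounded* if
$$w_x(S)\le\nu(S)+\eta\,|\partial S|\qquad\text{for every union }S\text{ of blocks of }x. \tag{6}$$
This can be tested by a tree recursion with two states per block, inside or outside $S$.

A $p$-splice of $(\nu,\eta)$-bounded solutions is $(\nu,(2p+1)\eta)$-bounded. To see this, divide a nonempty union of blocks $S$ among the components of the splice. Each portion is a union of blocks of its source and has the same cost there. The boundary sizes of the portions add up to at most $|\partial S|+2p\le(2p+1)|\partial S|$.

Assembling solutions of disjoint pieces loses only a constant factor. Suppose the blocks of $x$ are grouped into parts, each a single block or a piece, and each part $P'$ satisfies $w_x(P')\le\nu(P')$. Suppose also that $x$ is $(\nu,\eta)$-bounded on each part that is not a single block.

A part contained in $S$ or disjoint from $S$ contributes no excess to (6). Any other part $P'$ is connected, so it contains both ends of $k\ge1$ wires of $\partial S$. Since a piece has at most two boundary wires, $|\partial(S\cap P')|\le k+2\le3k$. Summing over the parts proves Lemma 4.

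**Lemma 4:** A solution assembled from such parts is $(\nu,3\eta)$-bounded, whatever the number of parts.

### 5.2 A Small Set Of Profiles

Number the nodes in preorder, so that every subtree is an interval. The *canonical intervals* are obtained from $[1,n]$ by repeated halving. Each node lies in at most $H$ of them. Call $\nu$ *$\tau$-simple* if $\nu(T)\le3K\tau$ and at most $3K$ canonical intervals are *heavy*, meaning that their weight exceeds $\tau$.

The heavy intervals of a $\tau$-simple $\nu$ form a rooted subtree of the halving tree, for which there are $2^{O(K)}$ possibilities. The heavy singletons and the maximal non-heavy canonical intervals partition $[1,n]$ into at most $3K+1$ cells.

Round the prefix sums of $\nu$ at the cell ends down to multiples of $\tau$. Let $\nu'$ be the weights supported on the cell ends with these prefix sums. In units of $\tau$, the rounded sums form a nondecreasing sequence in $\{0,\dots,3K\}$, for which there are again $2^{O(K)}$ possibilities. So $\nu'$ belongs to an explicitly enumerable set $\mathcal N_\tau$ of size $2^{O(K)}$.

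Every prefix sum of $\nu-\nu'$ lies in $[0,2\tau]$, so $|\nu(T_v)-\nu'(T_v)|\le2\tau$ for every $v$. The indicator of a set $S$ is a signed sum of the indicators of the subtrees $T_v$ with $e_v\in\partial S$. Therefore
$$|\nu(S)-\nu'(S)|\le2\tau\,|\partial S|. \tag{7}$$

To *compress* a family $\mathcal F$, consider every $\tau\in\{\tau_0,\dots,\tau_{h-1}\}$ and every $\nu'\in\mathcal N_\tau$. For a subtree, apply Lemma 2 to the $(\nu',3\tau)$-bounded members. For a strand, apply Lemma 3 to the $(\nu',35\tau)$-bounded members. Output the union of the results.

By (7), passing from $\nu$ to $\nu'$ or back adds $2\tau$ to $\eta$. Splicing multiplies $\eta$ by $3$ for a subtree and by $27$ for a strand. Since $3\cdot3+2=11$ and $27\cdot35+2=947$, this proves Lemma 5.

**Lemma 5:** Let $i<h$, let $\nu$ be $\tau_i$-simple, and let $x\in\mathcal F$ fit an interface, with $a'\le q_{\max}$ in the case of a strand.

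- For a subtree, if $x$ is $(\nu,\tau_i)$-bounded, the compressed family contains a $(\nu,11\tau_i)$-bounded solution fitting that interface.
- For a strand, if $x$ is $(\nu,33\tau_i)$-bounded, the compressed family contains a $(\nu,947\tau_i)$-bounded solution fitting that interface.

## 6. THE DYNAMIC PROGRAMMING

### 6.1 The Algorithm

The pieces $P$ are processed in increasing order of size. For each entry layer, which is omitted from the notation, the following lists are computed in turn.

**Closed solutions $\mathcal B(P)$.** This list exists only for a subtree $P=T_u$. If $u$ is a sink, it contains the unique solution. Otherwise, try each gate at $u$ with all combinations of candidates for the child subtrees on that gate's layer. For each gate and each total cost at most $\overline W$, keep a result with the largest $Q$.

**Candidates $\mathcal C(P)$.** Try every partition of $P$ into at most $6A+1$ parts, filling each part in one of three ways:

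- a single node, left empty if this is permitted;
- a subtree $P'$, filled from $\mathcal B(P')$;
- a piece $P'\ne P$, filled from $\mathcal L(P')$.

All parts use the entry layer of $P$. If $P$ is a strand, retain only the candidates whose restriction to each side subtree $T_v$ belongs to $\mathcal L(T_v)$.

**Pruned solutions $\mathcal L(P)$.** Compress $\mathcal C(P)$. For a strand, the menus are the lists $\mathcal L(T_v)$ of its side subtrees.

Finally, return the cheapest member of $\mathcal B(T)$ with $Q\ge0$, if one exists.

### 6.2 Time Complexity

Each list $\mathcal B$ has $O(N\overline W)$ members. By Lemma 2, a pruned subtree list has at most $M=h\,2^{O(K)}N^{O(1)}$ members. This bound does not depend on the earlier lists, so list sizes do not compound with depth. By Lemma 3, a pruned strand list has at most $h\,2^{O(K)}(NM)^{O(1)}$ members.

A candidate is specified by a constant number of cut wires and list members. There are $O(n^2)$ pieces, and $K=O(\log(n/\delta)/\delta)$. This proves Lemma 6.

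**Lemma 6:** The dynamic program runs in $(n/\delta)^{O(1/\delta)}N^{O(1)}$ time.

## 7. DEPTH INDEPENDENT ERROR BOUND

### 7.1 Motivation

A compression at scale $\tau_i$ loses $O(\tau_i)$ in cost. We pay for it in advance by placing a reserve on a sparse set $X_i$ of nodes. Three requirements determine these sets:

- A piece that avoids $X_{i+1}$ must have a $\tau_i$-simple budget.
- It must contain only a constant number of nodes of $X_i$, so that it can be assembled from few smaller pieces.
- The total reserve must be small.

Fix a feasible solution $x^*$ of cost $W\le3n/\delta$.

### 7.2 Details

#### 7.2.1 Placing The Reserves

Let $\mu_{-1}=w_{x^*}$ and let $X_0$ contain all nodes. For $0\le i\le h$, define
$$\mu_i=\mu_{i-1}+\Lambda\tau_i\mathbf 1_{X_i}.$$
For $i<h$, construct $X_{i+1}$ by scanning the nodes in preorder. Put the current node in $X_{i+1}$, and start a new run after it, as soon as the current run has any of the following:

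- more than $A$ nodes of $X_i$;
- $\mu_i$-weight greater than $K\tau_i$;
- more than $K$ canonical intervals, contained in the run, of $\mu_i$-weight greater than $\tau_i$.

Write $\mu=\mu_h$. Let $D_i$ count the canonical intervals $J$ with $\mu(J)>\tau_i$. The runs are disjoint and $\mu_i\le\mu$, so
$$|X_{i+1}|\le\frac{|X_i|}{A}+\frac{\mu(T)}{K\tau_i}+\frac{D_i}{K}. \tag{8}$$
Since the scales grow geometrically,
$$\sum_i\tau_iD_i\le2\sum_J\mu(J)\le2H\mu(T).$$

Let $Y=\sum_{i=0}^h\Lambda\tau_i|X_i|=\mu(T)-W$. Multiplying (8) by $\Lambda^2\tau_i$ and summing over $i<h$ gives
$$Y\le\Lambda n+\frac Y2+\frac{\Lambda^2(h+2H)}K\,\mu(T).$$
Thus $Y\le2\Lambda n+\delta\mu(T)$, and
$$\mu(T)\le\frac{W+2\Lambda n}{1-\delta}\le\overline W. \tag{9}$$
As $\Lambda\tau_h>\overline W$, the set $X_h$ is empty.

The *rank* of a piece is the largest $i$ for which it meets $X_i$, so every rank is below $h$. A piece $P$ of rank $i$ consists of at most two preorder intervals that avoid $X_{i+1}$. Neither interval meets any of the three stopping conditions. At most $4H\le K$ canonical intervals cross their boundaries. This proves Lemma 7.

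**Lemma 7:** A piece $P$ of rank $i$ contains at most $2A$ nodes of $X_i$, and at most $A$ if it is a subtree. Any nonnegative weights that are at most $\mu_i$ on $P$ and zero elsewhere are $\tau_i$-simple.

#### 7.2.2 Tracking The Fixed Solution

Call a piece *live* if it is a subtree, or a strand whose spine is empty in $x^*$. A *substitute* for a live piece is a solution that has the same entry layer as $x^*$ and fits the actual interface of $x^*$. For a strand, this interface has $a'\le q_{\max}$, because the hole contains a sink.

Put $\mu_i'=\mu_{i-1}+11\tau_i\mathbf 1_{X_i}$. We prove four statements for each live piece $P$ of rank $i$, by induction on size and in the order listed.

**(a)** If $P=T_u$ and $u$ is a sink or holds a gate in $x^*$, then $\mathcal B(P)$ has a substitute of cost at most $\mu_{i-1}(P)$.

**(b)** If $P$ is a subtree, then $\mathcal C(P)$ has a $(\mu_{i-1},\tau_i)$-bounded substitute of cost at most $\mu_{i-1}(P)$.

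**(c)** If $P$ is a subtree, then $\mathcal L(P)$ has a $(\mu_{i-1},11\tau_i)$-bounded substitute of cost at most $\mu_i'(P)$.

**(d)** If $P$ is a strand, then $\mathcal L(P)$ has a $(\mu_i',947\tau_i)$-bounded substitute of cost at most $\mu_i(P)$.

Since $947\le\Lambda/3$, statements (c) and (d) have the following consequence.

**(e)** A smaller live piece $P'$ of rank below $i$ has a $(\mu_{i-1},\tau_i/3)$-bounded substitute in $\mathcal L(P')$ of cost at most $\mu_{i-1}(P')$.

*Proof of (a).* For a sink this is immediate. Otherwise, combine the gate of $x^*$ with the substitutes given by (b) for the child subtrees, whose ranks are at most $i$. By (S), the result is a substitute. Its cost is at most $\mu_{i-1}(P)\le\overline W$. The solution kept for this gate and cost has the same load and no smaller $Q$.

*Proof of (b).* Consider the blocks of $x^*$ in $P$. Mark the top of each block that meets $X_i$, and close the marked set under lowest common ancestors. By Lemma 7, between $1$ and $2A$ nodes are marked, and all are visible.

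Remove the blocks of the marked nodes. At most $4A+1$ components remain, and none meets $X_i$. By the closure property, each component has at most one marked node immediately below it. It is therefore a subtree or a strand with an empty spine.

Fill these components using (e). Leave the marked empty nodes empty, and fill the other removed blocks using (a). The result is a candidate with at most $6A+1$ parts, and it is a substitute by (S). Each part costs at most its $\mu_{i-1}$-weight. Lemma 4 with $\eta=\tau_i/3$ gives the required bound.

*Proof of (c).* Boundedness depends only on the weights inside $P$. By Lemma 7, we may apply Lemma 5 to the candidate from (b), with $\nu$ equal to $\mu_{i-1}$ restricted to $P$. Taking $S=P$ in (6), the resulting substitute costs at most $\mu_{i-1}(P)+11\tau_i$. This is at most $\mu_i'(P)$ because $P$ meets $X_i$.

*Proof of (d).* Mark each spine node that belongs to $X_i$ or whose side subtree meets $X_i$. There are between $1$ and $2A$ marks. Divide $P$ into the marked nodes, their side subtrees and the remaining strands, for a total of at most $6A+1$ parts.

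Leave the marked nodes empty. Fill their side subtrees using (c) or (e), and fill the remaining strands, whose ranks are below $i$, using (e). By Lemma 3, those strands use only menu entries, so the result is a retained candidate. It is a substitute by (S).

Each part costs at most its $\mu_i'$-weight and is $(\mu_i',11\tau_i)$-bounded. By Lemma 4, the candidate is $(\mu_i',33\tau_i)$-bounded. Lemmas 5 and 7 now give a $(\mu_i',947\tau_i)$-bounded substitute in $\mathcal L(P)$. Since $|\partial P|=2$, it costs at most $\mu_i'(P)+1894\tau_i$. This is at most $\mu_i(P)$, because $P$ meets $X_i$ and $11+1894\le\Lambda$.

The induction is complete. Statement (a) at the root, together with (9), proves Lemma 8.

**Lemma 8:** If a feasible solution has cost $W\le3n/\delta$, the dynamic program returns a feasible solution of cost at most $(W+2\Lambda n)/(1-\delta)$.

### 7.3 Computing Approximation

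Let $W^*$ be the optimal cost, and set $\delta=1/\lceil5\Lambda/\epsilon\rceil$. By trying $O(N)$ values, we may assume that we have a power of two $\omega$ with $\omega\le\max(W^*,1)<2\omega$. Replace every possible node cost $w$ by $\lceil wn/(\delta\omega)\rceil$. The scaled cost of an optimal solution is at most
$$\frac{W^*n}{\delta\omega}+n\le\frac{3n}\delta.$$

By Lemma 8, the dynamic program returns a feasible solution whose original cost is at most
$$\frac{W^*+(2\Lambda+1)\delta\omega}{1-\delta}\le W^*+(4\Lambda+4)\delta\max(W^*,1)<W^*+\epsilon\max(W^*,1).$$
For $W^*\ge1$ this is the required ratio. For $W^*=0$, the cost is an integer below $1$ and hence zero.

Output the cheapest solution found over all $\omega$. Only feasible solutions are ever returned, so finding none certifies infeasibility. With Lemma 6, this proves Theorem 1.

**Theorem 1:** Consider minimum cost buffering and layer assignment on a given routing tree, under Elmore delay, with one layer per stage. For any $0<\epsilon\le1$, a deterministic algorithm running in $(n/\epsilon)^{O(1/\epsilon)}N^{O(1)}$ time either correctly reports infeasibility or returns a solution that meets every RAT and costs at most $(1+\epsilon)W^*$.

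## 8. HARDNESS RESULTS

In $k$-SUM, one is given positive integers $\xi_1\ge\dots\ge\xi_p$ and $t$, with $p>k$, and asks whether some $k$ of the $\xi_j$ sum to $t$. The problem is NP-hard when $k$ is part of the input [15], and W[1]-hard with parameter $k$ [14]. Following [12, 13], we express the equation by two opposing inequalities. Here they are the deadlines of two sinks.

Put $B=1+t+\sum_j\xi_j$ and $R_j=(3B-\xi_j)/(B+\xi_j)$, so that $1<R_1\le\dots\le R_p$. Set $R_0=1$ and build the following net.

- The driver has resistance $1$. It feeds a sink $s_1$ and a path $u_1,\dots,u_p$ that ends in a sink $s_2$.
- The wire entering $u_j$ has resistance $R_j-R_{j-1}$.
- From $u_j$ hangs one optional buffer location, followed by a sink of capacitance $1+B+\xi_j$. The RAT of this sink is large enough never to matter.
- The only buffer type has input capacitance $1$ and cost $1$. There are no other buffer locations, and all other electrical parameters and costs are zero.

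Buffering a set $J$ of locations reduces the delay to $s_1$ by $\sum_{j\in J}(B+\xi_j)$. It reduces the delay to $s_2$ by $\sum_{j\in J}R_j(B+\xi_j)=\sum_{j\in J}(3B-\xi_j)$. Choose the RATs of $s_1$ and $s_2$ to require
$$\sum_{j\in J}(B+\xi_j)\ge kB+t,\qquad \sum_{j\in J}(3B-\xi_j)\ge3kB-t. \tag{10}$$
Multiplying the resistances and RATs by a common denominator gives an integer instance of polynomial length.

No set of fewer than $k$ locations satisfies the first inequality. A set of $k$ locations satisfies both exactly when its numbers sum to $t$. Every set of $k+1$ locations satisfies both. The optimum is therefore $k$ for a yes-instance and $k+1$ otherwise, and accuracy $\epsilon=1/(k+1)$ distinguishes the two cases. This proves Theorem 2.

**Theorem 2:** With numbers written in binary, minimizing the number of buffers subject to Elmore deadlines is NP-hard, even with one layer and one buffer type. It has no FPTAS unless P = NP, and no approximation scheme running in $f(\epsilon)N^{O(1)}$ time unless FPT = W[1]. A scheme running in $f(\epsilon)N^{o(1/\epsilon)}$ time would solve $k$-SUM on inputs of length $L$ in $f'(k)L^{o(k)}$ time.

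The restriction to one layer per stage cannot simply be dropped. Take a Partition instance $\xi_1,\dots,\xi_p$ with sum $2B$, and put $E=(B+1)^2$. Let a driver of resistance $1$ feed a sink of zero capacitance directly, and a sink of capacitance $E$ through a path of $p$ wires. Wire $j$ independently chooses $(r,c)=(\xi_j,0)$ or $(0,\xi_j)$.

A RAT of $E+B$ at the first sink holds exactly when $\sum c\le B$. A RAT of $E(B+2)-1$ at the second holds exactly when $\sum r\le B$, since the delay terms not involving $E$ total at most $B^2+2B<E$. So if every wire chooses its own layer, even feasibility is NP-hard.

## 9. CONCLUSION

For a given tree under Elmore delay, with deadlines met exactly, there are three distinct cases unless P = NP. With frozen buffers and one layer per stage, there is an FPTAS [1]. With free buffers and one layer per stage, there is a PTAS but no FPTAS. With a separate layer for every wire, no polynomial time algorithm can guarantee even a feasible solution.

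The PTAS comes from splicing solutions with similar cost profiles, which creates enough slack to round loads in the favorable direction. Whether this form of pruning can be made fast enough for physical synthesis remains open.
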